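# Learning to Identify Winning Coalitions under a Common Shock

Claude

*Autonomous unpublished manuscript*

## Abstract

Procaccia and Rosenschein showed that PAC learning an $n$-player simple game takes exponentially many examples, even if the game is proper or has no dummies. We leave the game unconstrained and model how coalitions form. Each player's decision to join is an arbitrary, unknown, nondecreasing function of $d$ hidden signals. Each signal is independent logistic noise plus a *common shock*, which is redrawn for every example and has density at most $1/\sigma$, where $\sigma\le1$.

In this model every simple game can be learned to accuracy $\epsilon$ from $\exp(O(\log(n/\epsilon)\log(d/\epsilon)/(\sigma\epsilon)))$ examples. The exponent is optimal: for $d=n$, small $\epsilon$ and $1/(\sigma\epsilon)\le n^{1/5}$, the sample complexity is $n^{\Theta(\log n/(\sigma\epsilon))}$. The general learner is not efficient, and under a cryptographic assumption none is. Suppose, however, that the players are affiliated, that the shock acts as an external field, and that participation probabilities stay bounded away from 0 and 1. Then a greedy algorithm learns every simple game from $O(\log n)$ examples in time $O(n\log n)$, with constants depending on the remaining parameters.

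## 1 Introduction

An agent that enters an organization is seldom told which groups can get their way, and has to infer this from the decisions it observes. Procaccia and Rosenschein [24] cast the task as PAC learning of a simple game, beginning a line of work on learning cooperative games [3]. They found that simple games have VC dimension $\binom{n}{\lfloor n/2\rfloor}$, and asked which game-theoretic constraints make learning feasible. Bounding the number of minimal winning coalitions does. Properness and the absence of dummies do not.

Their motivating example suggests a second route. A president's advisers form coalitions around a common agenda, and an observer follows their successes from day to day. Such coalitions are far from arbitrary. Advisers respond to shared information and to each other, and some proposals are more attractive to everybody than others. In this paper we ask whether these features alone make *every* simple game learnable.

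We model a day's proposal by signals $S_j=\Theta+Z_j$, as in the theory of global games [21]. The shock $\Theta$ is common and the noise terms $Z_j$ are independent. Better signals never drive a player out of the coalition, and nothing else is assumed about behavior. The learner sees the coalition and whether it won. It does not see the signals or know how the players respond to them.

Simple games are the nonconstant monotone Boolean functions. Bshouty and Tamon [6] learn these in time $n^{O(\sqrt n/\epsilon)}$ under the uniform distribution, where $2^{\Omega(\sqrt n)}$ examples are necessary [5]. Correlated inputs were taken up in [18]. Recently, [7] obtained time $n^{\tilde O(\sqrt n/\epsilon)}$ for Ising models of bounded width that satisfy a high-temperature condition. These results assume no shock, so ours do not imply them. Smoothed analysis [17, 8] also adds randomness to the distribution, but it perturbs the parameters once and treats restricted targets such as juntas.

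It is well known that a monotone function has small total influence at most biases [23, Chapter 8]. This explains why a shock helps when the distribution is known, since one can then search a small cover of the concept class [4]. The difficulty is that the cover depends on the distribution. Small covers for each of many distributions do not in general give a single learner [9].

Our main result determines the sample complexity when the distribution is unknown. For $d=n$ signals, small $\epsilon$ and $1/(\sigma\epsilon)\le n^{1/5}$, it is

$$n^{\Theta\left(\frac{\log n}{\sigma\epsilon}\right)}.$$

Thus one scalar of aggregate uncertainty brings the exponential bound of [24] down to a quasi-polynomial one, under arbitrary monotone dependence among the players. For fixed $\sigma$ and $\epsilon$, a learner that knows the distribution needs only polynomially many examples. This knowledge is therefore worth a superpolynomial factor. For dictator games the corresponding factor is $\Theta(\log n)$ [14].

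We also study running time. If suitable exponentially secure local pseudorandom generators exist, the general model requires exponential time. For affiliated players in a random field, with participation probabilities bounded away from 0 and 1, the picture is different. There every simple game is approximately decided by boundedly many players, and a suitable set of players can be found in nearly linear time.

Section 2 sets out the model and the known tools. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2 Preliminaries

We define the learning problem and the distributions, and then recall facts about affiliation and product spaces. Logarithms are natural, and constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 Simple Games and the PAC Model

Let $N=\{1,\dots,n\}$. We identify a coalition with its indicator $x\in\{0,1\}^n$. We write $|x|$ for its size and $x_B$ for its coordinates in $B\subseteq N$. A *simple game* is a nondecreasing function $f:2^N\to\{0,1\}$ with $f(\emptyset)=0$ and $f(N)=1$.

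**Definition 1.** Let $\mathcal D$ be a family of distributions on $2^N$. An *$(\epsilon,\delta)$-learner* for $\mathcal D$ receives independent examples $(x,f(x))$ with $x\sim D$, and returns a hypothesis $h$. For every simple game $f$ and every $D\in\mathcal D$, with probability at least $1-\delta$, it must achieve
$$err(h)=\Pr_{x\sim D}[h(x)\ne f(x)]\le\epsilon .$$

### 2.2 Coalitions Formed under a Common Shock

**Definition 2.** For $0<\sigma\le1$, the family $\mathcal D(n,d,\sigma)$ consists of the distributions of
$$g(\Theta,S_1,\dots,S_d),\qquad S_j=\Theta+Z_j .$$
Here $g:\mathbb R^{d+1}\to2^N$ is any nondecreasing Borel map, and $\Theta,Z_1,\dots,Z_d$ are independent. The shock $\Theta$ has any density bounded by $1/\sigma$, and $\Pr[Z_j\le z]=1/(1+e^{-z})$.

**Remark 3.** If $\psi$ is nondecreasing and 1-Lipschitz, then $\Theta+\psi(Z_j)=\Theta+\psi(S_j-\Theta)$ is nondecreasing in $(\Theta,S_j)$. So the family also covers standard Gaussian, Laplace and uniform noise.

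**Example 4.** Consider a society of $d$ agents that includes $N$. Agent $j$ gains $S_j+b_j(C)$ from supporting a proposal when the set $C$ of other agents supports it, where $b_j$ is any nondecreasing function. Iterating best responses from $\emptyset$ leads to the least Nash equilibrium, which is nondecreasing in the signals. Its intersection with $N$ therefore has a distribution in $\mathcal D(n,d,\sigma)$. Threshold cascades [16] with such signals, on any network, are a special case.

### 2.3 Affiliation

A strictly positive distribution $\mu$ on $2^N$ is *affiliated* if $\mu(A\cup B)\mu(A\cap B)\ge\mu(A)\mu(B)$ for all $A,B$. Conditioning on $x_B$ preserves this property on the remaining players.

**Theorem 5** ([11, 20]). *If $\mu$ is affiliated and $\phi,\psi$ are nondecreasing, then $\mathrm{Cov}_\mu(\phi,\psi)\ge0$, and $\mathbb E_\mu[\phi\mid x_B]$ is nondecreasing in $x_B$.*

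The tilted distribution $\mu_\theta(x)\propto e^{\theta|x|}\mu(x)$ is also affiliated. Writing $\mathbb E_\theta$ for its expectation, we have
$$\frac{d}{d\theta}\mathbb E_\theta\phi=\mathrm{Cov}_\theta(\phi,|x|).\tag{1}$$

**Definition 6.** An *affiliated $\sigma$-mixture* is a distribution $D=\mathbb E\,\mu_\Theta$, where $\mu$ is affiliated and $\Theta$ has density at most $1/\sigma$. It is *$\rho$-balanced* if $\rho\le\mathbb E_\theta x_i\le1-\rho$ for all $i$ and all $\theta$ in an interval containing the support of $\Theta$.

For instance, a ferromagnetic Ising model in a random field of bounded range and density is such a mixture. If each player's total interaction and bias are bounded, it is $\rho$-balanced with $\rho$ independent of $n$, at any fixed temperature. The distribution underlying the Shapley–Shubik index [25] is an affiliated 1-mixture that is not balanced.

**Lemma 7.** *Every affiliated $\sigma$-mixture is affiliated and belongs to $\mathcal D(n,n,\sigma)$.*

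*Proof.* We have $D(x)=\mu(x)w(|x|)$, where $w$ is a mixture of exponentials and hence log-convex. So $D$ is affiliated.

Order the players arbitrarily. Let $\lambda_i(\theta,x_{<i})$ be the log-odds of $x_i=1$ under $\mu_\theta$, given the earlier coordinates. We can sample $D$ sequentially by setting
$$x_i=1\iff Z_i+\lambda_i(\Theta,x_{<i})\ge0 .\tag{2}$$
By Theorem 5, $\lambda_i$ is nondecreasing in $x_{<i}$, and
$$\partial_\theta\lambda_i=\mathbb E_\theta[\,|x|\mid x_{<i},x_i=1]-\mathbb E_\theta[\,|x|\mid x_{<i},x_i=0]\ge1 .$$
The condition in (2) reads $S_i+(\lambda_i-\Theta)\ge0$. By induction on $i$, the coalition is nondecreasing in $(\Theta,S)$. □

### 2.4 The Orthogonal Decomposition

We follow [23, Chapters 8 and 10]. A square-integrable function on a product probability space has an orthogonal decomposition $F=\sum_TF_T$. The component $F_T$ depends only on the coordinates in $T$ and has mean zero in each of them. Put $F^{\le k}=\sum_{|T|\le k}F_T$. If $\mathbb E_i$ and $\mathrm{Var}_i$ act on coordinate $i$ alone, then
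$$F-\mathbb E_iF=\sum_{T\ni i}F_T,\qquad \sum_T|T|\,\|F_T\|_2^2=\sum_i\mathbb E\,\mathrm{Var}_iF .$$

**Theorem 8** (Hypercontractivity, dual form of [23, Theorem 10.21]). *If every coordinate is uniform on $q$ points, then $\|F^{\le k}\|_2^2\le(3\sqrt q)^k\|F\|_{4/3}^2$.*

## 3 Results

The first subsection treats the whole family $\mathcal D(n,d,\sigma)$. The second adds affiliation and balance in order to obtain an efficient algorithm.

### 3.1 Arbitrary Monotone Dependence

**Theorem 9.** *For $0<\epsilon,\delta\le1/2$, there is an $(\epsilon,\delta)$-learner for $\mathcal D(n,d,\sigma)$ that uses*
$$\exp\left(O\left(\frac{\log(n/\epsilon)\log(d/\epsilon)}{\sigma\epsilon}\right)\right)\log\frac1\delta$$
*examples. More generally, let $\mathcal C$ be any nonempty class of simple games, and let the labels have an arbitrary distribution given the coalition. With the same number of examples and confidence, one can return a game in $\mathcal C$ whose error is within $\epsilon$ of the least error in $\mathcal C$.*

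We will construct one small list of games that serves all the distributions at once. The idea is to weaken the signals slightly. No game is likely to notice, yet the gap between the two resulting coalitions leaves room for a third coalition that is generated by a simple rule.

Let $Q$ be the quantile function of $\Theta$, and let $\mathrm{logit}(u)=\log\frac u{1-u}$. Every $D\in\mathcal D(n,d,\sigma)$ is the distribution of $G(U)$, where $U=(U_0,\dots,U_d)$ is uniform on $(0,1)^{d+1}$ and
$$G(u)=g\big(Q(u_0),\,Q(u_0)+\mathrm{logit}(u_1),\dots,Q(u_0)+\mathrm{logit}(u_d)\big).$$
Call such a map a *generator*. Set $G(u)=\emptyset$ if some coordinate of $u$ is 0. Then $G$ is nondecreasing on $[0,1)^{d+1}$.

Fix $0<\alpha<\sigma/2$ and an integer $q\ge2$, and let $U'$ be an independent copy of $U$. Independently for each $j$, put $U_j^-=\min(U_j,U'_j)$ with probability $\alpha$, and $U_j^-=U_j$ otherwise. Then $U_j^-$ has distribution function $u+\alpha u(1-u)$, so its density lies between $1-\alpha$ and $1+\alpha$. Let $A$ and $A^-$ be $U$ and $U^-$ rounded down to the grid $\Omega=\{0,\frac1q,\dots,\frac{q-1}q\}^{d+1}$. Thus $A^-\le A\le U$.

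**Lemma 10.** *For every generator $G$ and every simple game $f$,*
$$\Pr[f(G(A^-))\ne f(G(U))]\le\frac{3\alpha}\sigma+\frac{2(d+1)}q .$$

*Proof.* Let $F=f\circ G$. Round the coordinates of $U^-$ one at a time. With the other coordinates fixed, $F$ is nonconstant on at most one grid interval, and that interval has probability at most $2/q$. Hence $\Pr[F(A^-)\neq F(U^-)]\le2(d+1)/q$.

Since $F(U^-)\le F(U)$, it remains to compare their means. The odds of $u+\alpha u(1-u)$ exceed the odds of $u$ by the factor $1+\alpha/(1-\alpha u)\le e^{2\alpha}$. So $\mathrm{logit}(U^-_j)$ stochastically dominates $Z_j-2\alpha$. Write $\tilde F(v,z)$ for $F$ in the coordinates $v=u_0$ and $z_j=\mathrm{logit}(u_j)$. As $U_0^-=U_0$ with probability at least $1-\alpha$,
$$\mathbb EF(U^-)\ge\mathbb E\tilde F(U_0,Z-2\alpha\mathbf 1)-\alpha .$$
Let $s=2\alpha/\sigma$. For $v>s$, the density bound gives $Q(v)-2\alpha\ge Q(v-s)$, and hence $\tilde F(v,z-2\alpha\mathbf 1)\ge\tilde F(v-s,z)$. Integrating, $\mathbb EF(U^-)\ge\mathbb EF(U)-s-\alpha$, and $s+\alpha\le3\alpha/\sigma$. □

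The next lemma uses a one-sided noise operator, a device familiar from work on noise sensitivity [1]. What matters is that the degree $k$ is only logarithmic in the failure probability.

**Lemma 11.** *Let $0<\gamma<1$ and $k=\lceil(6/\alpha)\log(12/\gamma^2)\rceil$. There is a family $\mathcal P$ of functions $\Omega\to\{0,1\}$ with*
$$\log|\mathcal P|\le((d+1)q)^k\log(36/\gamma^2)$$
*such that for every nondecreasing $F:\Omega\to\{0,1\}$, some $P\in\mathcal P$ satisfies*
$$\Pr[F(A^-)\le P(A)\le F(A)]\ge1-\gamma .$$

*Proof.* Consider first a single coordinate. Let $\pi$ and $\pi^-$ be the distributions of $A_j$ and $A_j^-$, and let $M\phi(a)=\mathbb E[\phi(A_j^-)\mid A_j=a]$. For independent $a,a'\sim\pi$,
$$\mathbb E\,\mathrm{Var}(\phi(A^-_j)\mid A_j)\ge\alpha(1-\alpha)\,\mathbb E\big(\phi(\min(a,a'))-\phi(a)\big)^2=\alpha(1-\alpha)\mathrm{Var}_\pi\phi .$$
Also $\mathrm{Var}_{\pi^-}\phi\le(1+\alpha)\mathrm{Var}_\pi\phi$, because $\pi^-\le(1+\alpha)\pi$. Since $\alpha\le1/2$, the law of total variance gives
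$$\mathrm{Var}_\pi(M\phi)\le(1-\alpha/3)\mathrm{Var}_{\pi^-}\phi .$$

The operator $M:L^2(\pi^-)\to L^2(\pi)$ preserves constants and means. Its tensor power therefore maps the component indexed by $T$ to the component indexed by $T$, with norm at most $(1-\alpha/3)^{|T|/2}$. Put $\beta=\gamma^2/12$. The function $B(a)=\mathbb E[F(A^-)\mid A=a]$ then satisfies
$$\|B-B^{\le k}\|_2\le e^{-\alpha k/6}\le\beta .$$

The components with $|T|\le k$ span a space of dimension $\sum_{j\le k}\binom{d+1}j(q-1)^j\le((d+1)q)^k$. Its unit ball has a $\beta$-net of size at most $(3/\beta)^{\dim}$. Let $\mathcal P$ consist of the functions $\mathbf 1[R\ge\gamma/4]$ with $R$ in the net.

Choose $R$ with $\|B-R\|_2\le2\beta$, and let $P$ be the corresponding function. Outside an event of probability $64\beta^2/\gamma^2\le\gamma/2$, we have $|B(A)-R(A)|<\gamma/4$. In that case $P(A)=1$ implies $B(A)>0$, which forces $F(A)=1$ by monotonicity. Likewise, $P(A)=0$ implies $B(A)<\gamma/2$, so $F(A^-)=1$ has conditional probability below $\gamma/2$. □

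**Proposition 12.** *For every class $\mathcal C$ of simple games and every $0<\eta\le1/2$, there is $\mathcal H\subseteq\mathcal C$ with*
$$\log|\mathcal H|\le\exp\left(O\left(\frac{\log(n/\eta)\log(d/\eta)}{\sigma\eta}\right)\right)$$
*such that for every $f\in\mathcal C$ and every $D\in\mathcal D(n,d,\sigma)$, some $h\in\mathcal H$ has $\Pr_D[h\ne f]\le\eta$.*

*Proof.* Take $\alpha=\sigma\eta/24$, $q=\lceil16(d+1)/\eta\rceil$ and $\gamma=\eta/(8(n+1))$. The bound in Lemma 10 is then at most $\eta/4$.

Consider a pair $(f,G)$ consisting of a game in $\mathcal C$ and a generator. Apply Lemma 11 to $f\circ G$ to obtain $P_0$, and to the indicator of $i\in G(\cdot)$ to obtain $P_i$. Call $(P_0,\dots,P_n)$ the *signature* of the pair, and let $\hat G(a)=\{i\in N:P_i(a)=1\}$. Except with probability $\eta/8$,
$$f(G(A^-))\le P_0(A)\le f(G(U))\quad\text{and}\quad G(A^-)\subseteq\hat G(A)\subseteq G(U).\tag{3}$$

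For each signature that occurs, choose one pair having it and put that pair's game in $\mathcal H$. Then $|\mathcal H|\le|\mathcal P|^{n+1}$, which gives the size bound.

Now let $G$ generate $D$, and let $(h,G')$ be the chosen pair with the same signature as $(f,G)$. Except with probability $2\eta/8+3\eta/4=\eta$, both pairs satisfy (3), and each of $f\circ G$, $h\circ G'$ and $h\circ G$ takes the same value at $A^-$ as at $U$. In that event, since $h$ is monotone,
$$f(G(U))=P_0(A)=h(G'(U))=h(\hat G(A))=h(G(U)).\qquad\square$$

**Algorithm 1.** Given labeled coalitions, returns a game in $\mathcal C$.

1. Let $\mathcal H$ be the list of Proposition 12 for $\eta=\epsilon/2$.
2. Return a game in $\mathcal H$ that mislabels the fewest examples.

*Proof of Theorem 9.* Run Algorithm 1 on $\lceil8\epsilon^{-2}\log(2|\mathcal H|/\delta)\rceil$ examples. By Hoeffding's inequality, with probability at least $1-\delta$, every game in $\mathcal H$ has empirical error within $\epsilon/4$ of its true error. By Proposition 12, one of these games has error within $\epsilon/2$ of the best in $\mathcal C$. □

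**Remark 13.** In contrast to the distribution-free setting, consistency is not enough. Let $\Theta$ be uniform on $[0,1]$, let $x_i=\mathbf 1[S_i\ge0]$, and let player 1 be a dictator. One random coalition contains another with probability at most $(7/8)^n$. The consistent algorithm of [24] for unconstrained games accepts only supersets of observed winners, so it needs exponentially many examples.

The factor $\log n$ in the exponent came from the union bound over players in (3). It disappears when $D$ is known.

**Proposition 14.** *Let $0<\epsilon,\delta\le1/2$. For each fixed $D\in\mathcal D(n,d,\sigma)$, there is an $(\epsilon,\delta)$-learner for $\{D\}$ that uses $(d/\epsilon)^{O(\log(1/\epsilon)/(\sigma\epsilon))}\log(1/\delta)$ examples.*

*Proof.* Fix a generator of $D$. Repeat the proof of Proposition 12 with $\gamma=\eta/4$, using $P_0$ alone as the signature. Each game agrees with $P_0(A)$ except with probability $\eta/2$, so games with equal signatures are $\eta$-close. Finish as in Theorem 9. □

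When $D$ is unknown, both logarithms are necessary.

**Theorem 15.** *There is a constant $c>0$ with the following property. Suppose that $n,d\ge2$, $\epsilon\le c$ and $\log(nd)/(\sigma\epsilon)\le\min(n,d)^{1/4}$. Then every $(\epsilon,1/3)$-learner for $\mathcal D(n,d,\sigma)$ needs at least*
$$\exp\left(\frac{c\log n\log d}{\sigma\epsilon}\right)$$
*examples.*

*Proof.* We hide a random DNF in the style of Talagrand [26] among the signals, and let each satisfied term recruit a random group of players. Set
$$t=\frac1{\sigma\epsilon},\quad\kappa=\frac{100}t,\quad\ell=\sqrt d,\quad w=\left\lfloor\frac{t\log n}{2000}\right\rfloor,\quad\Lambda=20n^{1/4},\quad s=\left\lfloor\frac n{2\Lambda}\right\rfloor .$$
By taking $c$ small, we may assume that $t,n,d$ exceed any fixed constant. The hypothesis gives $t^2\le\ell$, $w\le\kappa\ell$ and $w\log d\le\sqrt n$.

*The signals.* Let $\Theta$ be uniform on $[0,\sigma]$. Signals 1 and 2 are *selectors*, which are on when nonnegative. Given $\Theta$, exactly one is on with probability at least $1/3$.

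Call each of the other $d'=d-2$ signals *active* if it exceeds a common threshold, chosen so that this has probability $\ell/d'$ when $\Theta=0$. Let $Y$ be the active set. Given $\Theta$, signals are active independently, with probability between $\ell/d'$ and $e^\Theta\ell/d'$.

The event $\Theta\le\kappa$ has probability $100\epsilon$. For each such $\Theta$, Chebyshev's inequality shows that
$$(1-\kappa)\ell\le|Y|\le(1+3\kappa)\ell\tag{4}$$
fails with probability at most $2/(\kappa^2\ell)<0.01$.

*The terms.* Put $p(y)=\binom yw/\binom{d'}w$, $y_0=\lceil(1-\kappa)\ell\rceil$ and $M=\lceil1/p(y_0)\rceil\le d^w$. Choose $M$ independent uniform $w$-subsets $T_1,\dots,T_M$ of the $d'$ signals. Let $R$ be the number of them contained in $Y$. For a fixed $Y$ satisfying (4), $R$ is binomial, with mean between 1 and
$$2\left(1+\frac{4\kappa}{1-2\kappa}\right)^w\le2e^{5\kappa w}\le\frac\Lambda{10}.$$
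So $1\le R\le\Lambda$ with probability at least $1-1/e-1/10>1/2$.

Call a draw of the signals *ordinary* if exactly one selector is on and $1\le R\le\Lambda$. By averaging, we can fix the terms so that an ordinary draw has probability at least $16\epsilon$.

*The distribution and the game.* For $j\le M$ and $b\in\{1,2\}$, independently form a coalition $C_{j,b}$ by drawing $s$ uniform players with replacement. Define $g$ as follows:

- If no selector is on, or $R=0$, its value is $\emptyset$.
- On an ordinary draw with selector $b$ on, its value is $\bigcup_{j:T_j\subseteq Y}C_{j,b}$.
- Otherwise its value is $N$.

This map is nondecreasing. Let a coalition win if it contains some $C_{j,1}$.

Give an ordinary draw the *ideal label* 1 if $b=1$ and 0 if $b=2$. Give other draws their true labels. The ideal and true labels can differ only on an ordinary draw with $b=2$. The coalition then has at most $n/2$ players and is independent of all the $C_{j,1}$. So the labels differ with probability at most $M2^{-s}$.

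*The error.* Give a learner $m\le d^{w/4}$ examples with ideal labels, and test it on an independent draw conditioned to be ordinary. Except with probability $m\Lambda(e\ell/d')^w$, no term contained in the test draw's active set is contained in a training draw's active set. In that event, condition on all the active sets and on the training selectors. The test coalition is a union of sets that are independent of the training data, and its distribution is the same for both values of $b$. As $b$ is uniform, the learner misses the ideal label with probability $1/2$.

With true labels, the expected error on ordinary draws is therefore at least
$$\frac12-m\Lambda(e\ell/d')^w-(m+1)d^w2^{-s}.$$
For small $c$ we have $e\ell/d'\le d^{-2/5}$ and $\Lambda\le d^{w/10}$, so the second term is at most $d^{-w/20}$. The third is at most $e^{3\sqrt n}2^{-s}$, where $s\ge n^{3/4}/41$. The whole expression thus exceeds $0.45$.

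Fix sets $C_{j,b}$ for which the expected error on ordinary draws exceeds $0.45$. That error then exceeds $1/16$ with probability greater than $1/3$, and whenever it does, $err(h)>\epsilon$. Hence more than $d^{w/4}$ examples are needed. □

Theorems 9 and 15 give the bound announced in the introduction.

**Corollary 16.** *If $\epsilon$ is at most a small absolute constant and $1/(\sigma\epsilon)\le n^{1/5}$, then the sample complexity of $(\epsilon,1/3)$-learning simple games under $\mathcal D(n,n,\sigma)$ is $n^{\Theta(\log n/(\sigma\epsilon))}$.*

Algorithm 1 is not efficient. We show that this is unavoidable under an unproved hypothesis of the type studied in [13, 2].

**Proposition 17.** *Suppose that there are constants $k$ and $a>0$ such that, for all large $r$, some map $P:\{0,1\}^r\to\{0,1\}^L$ with $L=60\cdot3^kr$ has these two properties:*

1. *Each output bit reads at most $k$ input bits.*
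2. *No circuit of size $2^{ar}$ distinguishes the output on a uniform input from a uniform string with advantage $1/4$.*

*Then there is $\epsilon_0>0$ such that, for infinitely many $n$, there are a simple game and a distribution in $\mathcal D(n,n,1)$ for which every circuit of error at most $\epsilon_0$ has size $2^{\Omega(n)}$. The constants depend on $k$ and $a$.*

*Proof.* Let $\Theta$ be uniform on $[0,1]$. Use signals $S_{j,b}$ for $0\le j\le r$ and $b\in\{0,1\}$, and put $R_j=\{b:S_{j,b}\ge0\}$. Given $\Theta$, these sets are independent, and each is a singleton with probability at least $1/3$. Given all the sizes $|R_j|$, the values $s_j$ of the singletons are independent fair bits.

Let $\Gamma_i$ consist of 0 and the inputs read by output $i$. Call $i$ *live* if $|R_j|=1$ for all $j\in\Gamma_i$. Fix a mask $z\in\{0,1\}^L$, to be chosen below.

For each $j$ there are two players, who join when $|R_j|\ge1$ and when $|R_j|=2$, respectively. For each output $i$ and bit $b$ there is a player $(i,b)$. If $i$ is live, this player joins exactly when $P_i(s)\oplus s_0z_i=b$. If $i$ is not live, the player joins exactly when all $R_j$ with $j\in\Gamma_i$ are nonempty. These rules are nondecreasing, and $n=2(r+1)+2L$.

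Let $\beta=3^{-k-1}$. Each output is live with probability at least $\beta$, so at least $\beta L/2$ outputs are live with probability at least $\beta/2$. The weight $W=\sum_i\sum_{j\in\Gamma_i}|R_j|$ lies in $[0,2(k+1)L]$. Hence there is an interval of length $\beta L/4$ such that, with probability at least some $p_0(k)>0$, the weight lies in it and at least $\beta L/2$ outputs are live. Call these draws *good*.

Suppose a good coalition with $s_0=1$ is contained in a good coalition with $s_0=0$. No size $|R_j|$ decreases from the first draw to the second, and $W$ increases by at most $\beta L/4$. So at least $\beta L/4=5r$ outputs are live in both draws, and the containment determines $z_i$ on each of them. There are at most $16^r$ pairs of configurations. A union bound gives a mask for which no such containment occurs. Let a coalition win if it contains a good coalition with $s_0=1$. The label of every good draw is then $s_0$.

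Put $\epsilon_0=p_0/4$. A circuit with error at most $\epsilon_0$ has conditional error at most $1/4$ for some good vector of sizes. Hardwiring this vector gives a circuit that distinguishes $P(s)$ from $P(s)\oplus z$ with advantage $1/2$. That circuit, or its translate by $z$, distinguishes $P(s)$ from uniform with advantage $1/4$. The original circuit thus has size at least $2^{ar}-O(L)$. □

### 3.2 Affiliated Players

The easy classes in [24] include games with a dictator or a junta. We now show that, under a balanced affiliated mixture, every game is approximately decided by a bounded set of players. For $B\subseteq N$, let
$$V(B)=\mathbb E_D\,\mathrm{Var}(f\mid x_B).$$
This is the least mean squared error of a predictor based on $x_B$. Rounding $\mathbb E[f\mid x_B]$ gives a monotone rule with error at most $2V(B)$.

**Theorem 18.** *Let $D$ be a $\rho$-balanced affiliated $\sigma$-mixture, let $f$ be a simple game, and let $0<\eta\le1/2$. There is a set $J^*$ of at most $(\rho\sigma\eta)^{-O(1/(\sigma\eta))}$ players with $V(J^*)\le8\eta$.*

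The first step of the proof combines Friedgut's junta argument [12] with the influence comparison of Graham and Grimmett [15]. The other two steps remove the dependence on the unobserved shock.

*Proof.* *Step 1: predicting from the shock and a few players.* Put $a(\theta)=\mathbb E_\theta f$ and
$$I_i=\mathbb E\big[\mathbb E_\Theta[f\mid x_i=1]-\mathbb E_\Theta[f\mid x_i=0]\big],\qquad I_0=1 .$$
By (1), $a'(\theta)=\sum_i\mathrm{Cov}_\theta(f,x_i)\ge0$, and the density bound gives $\mathbb Ea'(\Theta)\le1/\sigma$. Since $\mathrm{Var}_\theta x_i\ge\rho/2$, we have $\sum_{i\ge0}I_i\le K:=3/(\rho\sigma)$. Set
$$q=\lceil K/\eta\rceil,\qquad k=\lceil2/(\sigma\eta)\rceil,\qquad\tau=\frac{\eta^2}{K^2(9q)^k},\qquad J=\{i\in N:I_i\ge\tau\}.$$
Then $|J|\le K/\tau$.

Use the sampler (2), placing the players of $J$ first, with $\Theta=Q(U_0)$ and $Z_i=\mathrm{logit}(U_i)$. The label becomes a nondecreasing function $F(U_0,\dots,U_n)$. For $i\ge1$, the probability that $F$ is nonconstant along coordinate $i$ is
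$$\mathbb E\big[\mathbb E_\Theta[f\mid x_{<i},x_i=1]-\mathbb E_\Theta[f\mid x_{<i},x_i=0]\big]\le I_i .\tag{5}$$
Indeed, both inner terms are nondecreasing in $x_{<i}$. Given $\Theta$, conditioning on $x_i=1$ can only raise the mean of the first, and conditioning on $x_i=0$ can only lower the mean of the second.

The law of total covariance and Theorem 5 also give
$$\mathbb E\,\mathrm{Var}_iF=\mathbb E\,\mathrm{Cov}_\Theta(f,x_i\mid x_{<i})\le\mathbb E\,\mathrm{Cov}_\Theta(f,x_i).$$
Including coordinate 0, we obtain $\sum_T|T|\|F_T\|_2^2\le2/\sigma$.

Let $\bar F=\mathbb E[F\mid\lfloor qU\rfloor]$. We bound three errors.

- By (5), resampling $U_i$ within its grid interval changes $F$ with probability at most $I_i/q$. Hence $\|F-\bar F\|_2^2\le K/q\le\eta$.
- Averaging does not increase the norm of any component. Hence $\sum_{|T|>k}\|\bar F_T\|_2^2\le2/(\sigma k)\le\eta$.
- By (5), $\|\bar F-\mathbb E_i\bar F\|_{4/3}\le\|F-\mathbb E_iF\|_{4/3}\le I_i^{3/4}$. Theorem 8 then yields
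$$\sum_{i\in N\setminus J}\ \sum_{T\ni i,\ |T|\le k}\|\bar F_T\|_2^2\le(3\sqrt q)^k\sqrt\tau\,K=\eta .$$

By orthogonality, $F$ is within squared distance $3\eta$ of a function of $(U_0,U_J)$. Because $J$ comes first, $\mathbb E[F\mid U_0,U_J]=\phi(\Theta,x_J)$, where $\phi(\theta,x_J)=\mathbb E_\theta[f\mid x_J]$. For a Boolean variable, the mean absolute deviation is twice the variance, so
$$\mathbb E|f-\phi(\Theta,x_J)|\le6\eta .$$

*Step 2: rounding the shock.* The function $a$ rises continuously from 0 to 1. For integers $1\le j<1/\eta$, choose $\theta_j$ with $a(\theta_j)=j\eta$ and put $\phi_j=\phi(\theta_j,\cdot)$. Put $\phi_0=0$. Let $j(\theta)$ be the number of thresholds $\theta_j$ that are at most $\theta$.

Suppose $j(\theta)=j$. By (1) and Theorem 5, $\phi(\theta,\cdot)\ge\phi_j$ and $\mathbb E_\theta\phi_j\ge j\eta$. On the other hand, $\mathbb E_\theta\phi(\theta,x_J)=a(\theta)\le(j+1)\eta$. Therefore
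$$\mathbb E|f-\phi_{j(\Theta)}(x_J)|\le7\eta .$$

*Step 3: estimating the shock by a poll.* Let $M=\lceil36/(\rho\sigma^2\eta^4)\rceil$. If $n\le M$, take $J^*=N$. Otherwise, fix any set $J_0$ of $M$ players, let $Y$ be the number of them who join, and put $y(\theta)=\mathbb E_\theta Y$. On the interval of Definition 6,
$$y'(\theta)=\mathrm{Cov}_\theta(Y,|x|)\ge\mathrm{Var}_\theta Y\ge M\rho/2 .$$

For $t$ in that interval, guess that $\Theta\ge t$ exactly when $Y\ge y(t)$. For $t$ outside it, the answer is already known. By Chebyshev's inequality, given $\Theta=\theta\neq t$, the guess is wrong with probability at most $y'(\theta)/(y(\theta)-y(t))^2$. Let $s=(M\rho)^{-1/2}$ and integrate this bound over $|\theta-t|>s$. The guess is wrong with overall probability at most
$$\frac{2s}\sigma+\frac4{\sigma sM\rho}=\frac6{\sigma\sqrt{M\rho}}\le\eta^2 .$$

There are fewer than $1/\eta$ thresholds, so $Y$ recovers $j(\Theta)$ except with probability $\eta$. Take $J^*=J\cup J_0$. Some $[0,1]$-valued function of $x_{J^*}$ is within $L^1$ distance $8\eta$ of $f$, and hence $V(J^*)\le8\eta$. Finally, $|J^*|\le K/\tau+M$, which is within the stated bound. □

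A suitable set can be found greedily. Let $k_0\ge1$ be the size bound of Theorem 18 for $\eta=\epsilon/56$. Put $\Delta=(\epsilon/(7k_0))^2$ and $R=\lceil1/\Delta\rceil$, and let $\hat V$ denote $V$ computed from the training set.

**Algorithm 2.** Given labeled coalitions, returns a rule that depends on at most $R$ players.

1. Set $B\leftarrow\emptyset$.
2. Repeat $\min(R,n)$ times: add to $B$ a player $i\notin B$ minimizing $\hat V(B\cup\{i\})$.
3. Return the rule that labels $x$ by the majority label among examples agreeing with $x$ on $B$, breaking ties arbitrarily.

**Theorem 19.** *Let $0<\epsilon,\delta\le1/2$. Algorithm 2 is an $(\epsilon,\delta)$-learner for the family of all $\rho$-balanced affiliated $\sigma$-mixtures. It uses $C\log(n/\delta)$ examples and $Cn\log(n/\delta)$ arithmetic operations, where $C$ depends only on $\rho$, $\sigma$ and $\epsilon$.*

*Proof.* Take $m=O(\Delta^{-2}(2^R+R\log(n+1)+\log(1/\delta)))$ examples. Apply Hoeffding's inequality to every event determined by $(x_B,f)$, for every $B$ with $|B|\le R$. With probability at least $1-\delta$, all the empirical distributions of $(x_B,f)$ are within total variation $\Delta$ of the true ones. In particular, $|\hat V(B)-V(B)|\le\Delta$.

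Suppose that $V(B)>2\epsilon/7$. Let $J^*$ be given by Theorem 18, so that $V(J^*)\le\epsilon/7$, and let $\psi=\mathbb E_D[f\mid x_{B\cup J^*}]$. We use Newman's covariance comparison [22]. With $x_B$ fixed, the function $\sum_{i\in J^*\setminus B}x_i-\psi$ is nondecreasing. Since $D$ is affiliated by Lemma 7,
$$\frac\epsilon7<V(B)-V(B\cup J^*)=\mathbb E\,\mathrm{Cov}(f,\psi\mid x_B)\le\sum_{i\in J^*\setminus B}\mathbb E\,\mathrm{Cov}(f,x_i\mid x_B).$$
Some summand is at least $\sqrt\Delta$. For that player,
$$V(B)-V(B\cup\{i\})=\mathbb E\,\frac{\mathrm{Cov}(f,x_i\mid x_B)^2}{\mathrm{Var}(x_i\mid x_B)}\ge4\Delta .$$
The algorithm's choice therefore lowers $V$ by at least $2\Delta$.

Now $V$ starts at no more than $1/4$, never increases, and vanishes at $N$. So the final set has $V(B)\le2\epsilon/7$. The returned rule has empirical error at most $2\hat V(B)$, and hence true error at most $4\epsilon/7+3\Delta\le\epsilon$. Each of the at most $R$ rounds scans the sample once per player, which gives the time bound. □

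## 4 Conclusions

Unconstrained simple games become learnable from quasi-polynomially many examples, at fixed accuracy, when coalitions respond monotonically to polynomially many signals with a common shock of fixed strength. In the parameter range of Theorem 15 we determined the exponent up to a constant factor. The remaining superpolynomial cost is due to not knowing the distribution. For balanced affiliated mixtures, logarithmically many examples and nearly linear time suffice, although our constant is roughly doubly exponential in $1/(\sigma\epsilon)$.

We have not settled whether polynomial time suffices for affiliated mixtures that are not balanced. Theorem 9 covers them, but bounds only the number of examples. A natural approach is to extend the recent narrow-DNF theorems for product measures [19, 10] to affiliated ones.
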